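# One Brownian path per point: What kriging with the coupled BdryMatérn estimator computes

Claude

*Autonomous unpublished manuscript*

**Abstract.** The BdryMatérn Gaussian process (GP) of Ding, Mak and Wu builds known boundary values into a surrogate model. Its kernel is an expectation over Brownian paths, which those authors estimate by a coupled Monte Carlo matrix and then smooth by finite elements. We ask what happens if the unsmoothed matrix is inserted directly into the kriging equations. With one path per design point its entries have errors of order one, yet we prove that the predictor attains the optimal rate. Its posterior, however, approximates a different model: the Matérn GP conditioned on the entire boundary. For Dirichlet conditions on a smooth domain in $\mathbb R^d$, with $n$ quasi-uniform design points and $M$ paths per point, we locate the transition exactly. The computed posterior merges with the conditioned Matérn posterior if and only if $M/n^{1/d}\to0$, and with the BdryMatérn posterior if and only if $M/n^{1/d}\to\infty$. This threshold does not depend on the smoothness parameter. We also derive a deterministic equivalent of the posterior variance for all $M$, and give guarantees on arbitrary bounded domains.

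## 1. Introduction

GP surrogates for expensive simulators are trained on few runs, so known boundary values of the response are valuable. On a general domain, the difficulty is to find a covariance kernel that respects these values and can be computed.

Ding, Mak and Wu [5] address this with the BdryMatérn kernel, which they express through the exit times and exit locations of Brownian motion. They also introduce a *coupled* estimator of its Gram matrix, which uses one path per point and is positive definite. They advise against kriging with this matrix directly. Instead they compute it on many inducing points and project it onto a finite element space. For smoothness $\nu$ and $n$ simulator runs, their kernel error bound suggests using $n^{1+2\nu/d}$ paths.

This leaves a natural question: *what does the discarded procedure compute?* One would expect nothing useful. The errors in the matrix entries do not decrease with $n$, while the smallest eigenvalue of the true matrix tends to zero.

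We show that the Monte Carlo error has a precise statistical effect. It acts as extra information that the underlying Matérn field vanishes on the boundary, and this information is stronger when there are fewer paths. On a smooth domain, with $M$ paths per design point, the outcome is as follows.

| Paths per point | Prediction rate | The posterior merges with |
|---|---|---|
| $M\ll n^{1/d}$, including $M=1$ | optimal | the Matérn GP conditioned on the boundary |
| $M\asymp n^{1/d}$ | optimal | neither model |
| $M\gg n^{1/d}$ | optimal | the BdryMatérn GP |

For the values $\nu=5/2$ and $d=2$ used in [5], the rule above asks for $n^{7/2}$ paths. We find that $n$ paths give the optimal rate, and that any order beyond $n^{3/2}$ reproduces the BdryMatérn posterior.

Section 2 reviews the models and related work. Section 3 derives an exact decomposition of the computed posterior and treats irregular domains. Section 4 establishes the threshold, and Section 5 concludes. Three technical lemmas are proved in the appendices.

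## 2. Background & Motivation

### 2.1. The BdryMatérn Kernel and its Coupled Estimator

Throughout, $d\ge2$, $\nu>2$, and $\mathcal X\subset\mathbb R^d$ is bounded, open and connected. Put
$$\alpha=\nu+\frac d2,\qquad \beta=\alpha-\frac12,\qquad \vartheta=\frac\nu\beta=\frac{2\nu}{2\nu+d-1}<1 .$$
Let $k_\nu$ be the Matérn kernel with inverse length-scale $\kappa$, and write $k_y=k_\nu(y,\cdot)$. Its reproducing kernel Hilbert space $(\mathcal H,\|\cdot\|)$ is the Sobolev space $H^\alpha(\mathbb R^d)$, with an equivalent norm.

Consider Brownian motion with generator $\Delta$, the normalization that matches the operator $\kappa^2-\Delta$. Let $\tau$ and $W$ be its exit time and exit location from $\mathcal X$, and set $\theta=e^{-\kappa^2\tau}$. Let $\Gamma$ be the support of $W$. This set does not depend on the starting point, and it equals $\partial\mathcal X$ when $\mathcal X$ is Lipschitz. Define
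$$\lambda_x=k_x-\mathbb E_x[\theta k_W],\qquad Tu(x)=\langle\lambda_x,u\rangle=u(x)-\mathbb E_x[\theta u(W)].$$
Thus $T$ subtracts from $u$ the solution of $(\kappa^2-\Delta)v=0$ with the same boundary values. The Dirichlet BdryMatérn kernel [5, Theorem 3.1] is $k_{\mathcal B}(x,x')=\langle\lambda_x,\lambda_{x'}\rangle$.

Take distinct design points $x_1,\dots,x_n\in\mathcal X$ and a prediction point $x_0=x$. Run $M$ paths from each, all independent, and set
$$\hat\lambda_i=k_{x_i}-\frac1M\sum_{m=1}^M\theta_{im}k_{W_{im}},\qquad \hat K_{ij}=\langle\hat\lambda_i,\hat\lambda_j\rangle,\qquad 0\le i,j\le n. \tag{1}$$
For $M=1$ this is the coupled estimator of [5, Section 4.1]. For fixed $n$, it converges to the BdryMatérn Gram matrix as $M\to\infty$. We call kriging with (1) the *plug-in* procedure.

A second model will appear. Let
$$\mathcal H_\circ=\{u\in\mathcal H:u|_\Gamma=0\},\qquad \mathcal G=\mathcal H_\circ^\perp=\overline{\operatorname{span}}\{k_w:w\in\Gamma\}.$$
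The reproducing kernel $k_\circ$ of $\mathcal H_\circ$ is the covariance of the Matérn GP conditioned to vanish on $\Gamma$.

Given noiseless data $f(x_1),\dots,f(x_n)$, write $(\hat f,\hat\sigma^2)$, $(f_{\mathcal B},\sigma_{\mathcal B}^2)$ and $(f_\circ,\sigma_\circ^2)$ for the posterior means and variances obtained from $\hat K$, $k_{\mathcal B}$ and $k_\circ$. We compare both moments at once through
$$D_\star(x)=|\hat\sigma^2(x)-\sigma_\star^2(x)|+\sup_{f\in\mathcal H_\circ,\ \|f\|\le1}|\hat f(x)-f_\star(x)|^2,\qquad \star\in\{\circ,\mathcal B\}.$$
The relevant scale is $n^{-2\nu/d}$. By the standard bump-function argument, no design of size $n$ has a smaller order of squared error uniformly over $x$ and over this unit ball.

We will use the zeros inequality of [11]. If $u\in\mathcal H$ vanishes on a set whose fill distance in a bounded Lipschitz domain $\mathcal O$ is at most $h$, and $h$ is small, then
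$$h^{-d/2}\|u\|_{L^2(\mathcal O)}+\|u\|_{L^\infty(\mathcal O)}+h\|\nabla u\|_{L^\infty(\mathcal O)}\le Ch^\nu\|u\|. \tag{2}$$

### 2.2. Existing Work on Boundary Conditioning and Noisy Kernels

**Conditioning on a boundary:** The kernel $k_\circ$ is not new. It has a closed form for product kernels and hyperplane boundaries [18]. For general sets it has been constructed by projection, and approximated by boundary points or spectral expansions [3, 8, 12]. These works do not connect it with the BdryMatérn estimator.

**Noise as a penalty:** Noise in regressors shrinks their fitted coefficients [7] and acts as a Tikhonov penalty [2]. The same variance term causes the double-sampling problem in Bellman residual methods [1], and kernels built from sampled transitions occur in GP temporal-difference learning [6]. For random features, Jacot et al. [9] identify an effective ridge penalty. We borrow this viewpoint. The special feature here is that the penalty vanishes exactly on the functions that satisfy the boundary condition.

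To our knowledge, neither the behavior of the plug-in posterior nor its dependence on the number of paths has been studied before.

## 3. The Plug-in Posterior

### 3.1. An Exact Decomposition

Let $K_\circ=[k_\circ(x_i,x_j)]_{i,j=1}^n$. This matrix is invertible because $C_c^\infty(\mathcal X)\subset\mathcal H_\circ$. Put $A=K_\circ^{-1}$, and let $a\in\mathbb R^n$ be the kriging weights at $x$ under $k_\circ$.

On $\mathcal H_\circ$, both $\lambda_{x_i}$ and $\hat\lambda_i$ act as evaluation at $x_i$. Hence
$$\lambda_{x_i}=k_\circ(x_i,\cdot)+z_i,\qquad \hat\lambda_i=\lambda_{x_i}+\varepsilon_i,\qquad z_i,\varepsilon_i\in\mathcal G,$$
where the $\varepsilon_i$ are independent and centered. Let $Z,N:\mathcal G\to\mathbb R^n$ have rows $z_i$ and $\varepsilon_i$ for $1\le i\le n$, so that $(Zg)_i=Tg(x_i)$. With $\hat Z=Z+N$, define
$$r=z_0-\sum_{i=1}^n a_iz_i,\qquad \hat r=r+\varepsilon_0-\sum_{i=1}^n a_i\varepsilon_i,\qquad J=I+Z^*AZ,\qquad \hat J=I+\hat Z^*A\hat Z .$$

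**Lemma 3.1 (Decomposition of the Plug-in Posterior).** *The plug-in weights are $a+A\hat Z\hat J^{-1}\hat r$, and the BdryMatérn weights are $a+AZJ^{-1}r$. The variances are*
$$\hat\sigma^2=\sigma_\circ^2+\langle\hat r,\hat J^{-1}\hat r\rangle,\qquad \sigma_{\mathcal B}^2=\sigma_\circ^2+\langle r,J^{-1}r\rangle .$$
*Moreover, $\hat\sigma^2-\sigma_\circ^2\le D_\circ\le2(\hat\sigma^2-\sigma_\circ^2)$, and*
$$|\hat f(x)-f(x)|\le\hat\sigma(x)\|f\|\qquad\text{for all } f\in\mathcal H_\circ. \tag{3}$$

*Proof.* The plug-in weights $a+b$ minimize
$$\Big\|\hat\lambda_0-\sum_i(a_i+b_i)\hat\lambda_i\Big\|^2=\sigma_\circ^2+b^TK_\circ b+\|\hat r-\hat Z^*b\|^2 .$$
The normal equation $(K_\circ+\hat Z\hat Z^*)b=\hat Z\hat r$ has solution $b=A\hat Z\hat J^{-1}\hat r$, and substitution gives the minimum. Setting all $\varepsilon_i=0$ gives the BdryMatérn formulas.

The supremum in $D_\circ$ equals $b^TK_\circ b$, which is at most $\hat\sigma^2-\sigma_\circ^2$. Finally, $f(x)-\hat f(x)$ is the inner product of $f$ with the vector inside the norm on the left. This proves (3). ∎

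Thus $\hat\sigma$ is a valid error bound for every realization of the paths. It remains to see how small it is.

### 3.2. Guarantees on Irregular Domains

The next theorem needs no boundary regularity. In particular, it covers all four planar domains in the experiments of [5].

**Theorem 3.2 (Plug-in Kriging on Arbitrary Domains).**

*(a) Let $x_0,\dots,x_n$ be i.i.d. from any density on $\mathcal X$. For all positive integers $M$ and $m$,*
$$\mathbb P\{\hat\sigma(x_0)>Cm^{-\nu/d}\}\le\frac{2m}{n+1},$$
*where $C$ depends only on $k_\nu$, $d$ and the diameter of $\mathcal X$. Hence $\hat\sigma(x_0)=O_{\mathbb P}(n^{-\nu/d})$.*

*(b) Fix $M$, and let $x_1,x_2,\dots$ be distinct deterministic points with an accumulation point in $\mathcal X$. Then, for every $x\in\mathcal X$, $D_\circ(x)\to0$ almost surely as $n\to\infty$.*

*Proof.* (a) We combine a leave-one-out count with approximation on a larger set, a device also used in [19]. Apply (2) to a grid in a cube containing $\overline{\mathcal X}$. This gives a subspace $V\subset\mathcal H$ of dimension at most $m$ that lies within $\rho/2$ of every $k_y$, $y\in\overline{\mathcal X}$, where $\rho=C'm^{-\nu/d}$. Every $\hat\lambda_i$ is then within $\rho$ of $V$.

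Let $\mathcal I$ be the set of indices $i\in\{0,\dots,n\}$ for which $\hat\lambda_i$ is farther than $2\rho$ from the span of the others. For each $i\in\mathcal I$ there is a vector $u_i$ with $\|u_i\|\le1/(2\rho)$ and $\langle u_i,\hat\lambda_j\rangle=\delta_{ij}$.

Consider the matrix $[\langle u_i,\hat\lambda_j-P_V\hat\lambda_j\rangle]_{i,j\in\mathcal I}$, where $P_V$ is the projection onto $V$. Bounding it by a product of Hilbert–Schmidt norms shows that its nuclear norm is at most $|\mathcal I|/2$. It also differs from the identity by a matrix of rank at most $m$, so its nuclear norm is at least $|\mathcal I|-m$. Hence $|\mathcal I|\le2m$, and exchangeability gives $\mathbb P(0\in\mathcal I)\le2m/(n+1)$.

(b) Let $\mathcal S$ be the closed span of $\hat\lambda_1,\hat\lambda_2,\dots$, and take a subsequence of design points tending to $x_*\in\mathcal X$. Fix $\epsilon>0$ and $w\in\Gamma$. The probabilities
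$$\mathbb P_y(\theta<\epsilon)\qquad\text{and}\qquad\mathbb P_y(\theta\ge1/2,\ |W-w|<\epsilon)$$
are continuous and positive for $y\in\mathcal X$. To check this for the second, note that $\mathbb P_y(\tau\le t,|W-w|<\epsilon)$ is a nonnegative solution of the heat equation. If it had a zero, the strong maximum principle and the Markov property would make it vanish identically, contrary to $w\in\Gamma$.

By the second Borel–Cantelli lemma, each of the two events occurs for all $M$ paths at infinitely many points of the subsequence. Let $\epsilon\downarrow0$ along a sequence, and use the continuity of $y\mapsto k_y$. The first event gives $k_{x_*}\in\mathcal S$, and the second then gives $k_w\in\mathcal S$.

Applying this to a countable dense set of $w$ shows that, almost surely,
$$\mathcal S=\mathcal G\oplus\overline{\operatorname{span}}\{k_\circ(x_i,\cdot):i\ge1\}.$$
Thus $\hat\sigma^2(x)$ and $\sigma_\circ^2(x)$ have the same limit, and Lemma 3.1 completes the proof. ∎

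The design in (b) need not be dense. Even when all simulator runs lie in one small ball, a single path from each is enough, in the limit, to condition the Matérn GP on all of $\Gamma$.

## 4. A Sharp Threshold for the Number of Paths

From now on, $\Gamma=\partial\mathcal X$ is $C^\infty$ and the design is quasi-uniform. That is, every point of $\mathcal X$ is within $h$ of a design point, and the design points are at least $\gamma h$ from one another and from $\Gamma$. Then $n\asymp h^{-d}$.

Positive constants $c,C$, including those implicit in $\asymp$, depend only on $\mathcal X$, $k_\nu$ and $\gamma$. We assume that $h$ is below such a constant. Expectations are over the paths.

### 4.1. The Threshold and the Deterministic Equivalent

**Theorem 4.1 (Threshold for the Plug-in Posterior).** *There is a constant $\delta>0$ such that, for every $M\ge1$:*

*(a)* $\ \sup_x\mathbb E\,\hat\sigma^2(x)\le Ch^{2\nu}$;

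*(b)* $\ \sup_x\mathbb E\,D_\circ(x)\asymp h^{2\nu}\min(1,Mh)^{\vartheta}$;

*(c)* $\ c(1+Mh)^{-1}-Ch^\delta\le h^{-2\nu}\sup_x\mathbb E\,D_{\mathcal B}(x)\le C(1+Mh)^{-\delta}+Ch^\delta$.

*Consequently, as $n\to\infty$ with $M=M_n$,*
$$\sup_x\mathbb E D_\circ(x)=o(n^{-2\nu/d})\iff M/n^{1/d}\to0,$$
$$\sup_x\mathbb E D_{\mathcal B}(x)=o(n^{-2\nu/d})\iff M/n^{1/d}\to\infty .$$

The lower bounds are attained within distance $O(h)$ of the boundary.

To see the mechanism, define an operator $Q$ on $\mathcal G$ by
$$\langle g,Qg\rangle=\sum_{i=1}^nA_{ii}\operatorname{Var}_{x_i}[\theta g(W)].$$
Since the $\varepsilon_i$ are independent and centered,
$$J_M:=\mathbb E\hat J=J+Q/M .$$
Put $\sigma_M^2=\sigma_\circ^2+\langle r,J_M^{-1}r\rangle$. This quantity lies between $\sigma_\circ^2$ and $\sigma_{\mathcal B}^2$ and is nondecreasing in $M$. It is the BdryMatérn posterior variance after the extra precision $Q/M$ is placed on the boundary values of the underlying Matérn field.

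**Theorem 4.2 (Deterministic Equivalent).** *For all $x\in\mathcal X$ and $M\ge1$,*
$$\mathbb E\hat\sigma^2(x)\ge\sigma_M^2(x),\qquad \mathbb E|\hat\sigma^2(x)-\sigma_M^2(x)|\le Ch^{2\nu+\vartheta/(3d)} .$$

### 4.2. Error Analysis

The extra precision pins down the boundary values at wavelengths longer than
$$\ell=h\,(Mh)^{1/(2\beta)},$$
whereas the prediction error is concentrated at wavelength $h$. The threshold occurs where these two lengths agree. The following lemmas, proved in Appendices A–C, make this precise.

**Lemma 4.3 (Basic Estimates).** *We have*
$$\|A\|\le Ch^{-2\nu},\qquad A_{ii}\ge ch^{-2\nu},\qquad I\preceq J\preceq CI,\qquad \sigma_\circ+\|r\|\le Ch^\nu,$$
*and the Euclidean norm of $a$ satisfies $|a|\le C\min\{1,\operatorname{dist}(x,\Gamma)/h\}$. For $g\in\mathcal G$,*
$$\langle g,Qg\rangle/M\asymp\ell^{-2\beta}\|g\|_{L^2(\Gamma)}^2,\qquad \sup_\Gamma g^2\le C\ell^{2\nu}\langle g,J_Mg\rangle. \tag{4}$$

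**Lemma 4.4 (Deterministic Crossover).** *For some constant $s>0$,*
$$\sup_x(\sigma_M^2-\sigma_\circ^2)\asymp\min(\ell,h)^{2\nu},\qquad \frac{c\,h^{2\nu}}{1+Mh}\le\sup_x(\sigma_{\mathcal B}^2-\sigma_M^2)\le\frac{C\,h^{2\nu}}{(1+Mh)^{s/\beta}} .$$

**Lemma 4.5 (Concentration).** *Let $\epsilon=h^{\vartheta/(3d)}$, and let $\Omega$ be the event that*
$$(1-\epsilon)J_M\preceq\hat J\preceq(1+\epsilon)J_M\qquad\text{and}\qquad N^*AN\preceq Q/M+\epsilon J_M .$$
*Then $\mathbb P(\Omega^c)\le C_qh^q$ for every $q>0$, uniformly in $M$.*

*Proof of Theorems 4.1 and 4.2.* Write
$$|v|_*=\|J_M^{-1/2}v\|,\quad \eta=\hat r-r,\quad g_M=J_M^{-1}r,\quad g_\infty=J^{-1}r,\quad \hat g=\hat J^{-1}\hat r .$$
Lemma 4.3 gives $|r|_*\le Ch^\nu$, and $|k_w|_*\le C\ell^\nu$ for $w\in\Gamma$. By independence and $\vartheta<1$,
$$\mathbb E|\eta|_*^2\le C(1+|a|^2)\frac{\ell^{2\nu}}M\le C\min(\ell^{2\nu},h^{2\nu+\vartheta}). \tag{5}$$
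By the proof of Lemma 3.1, all variances and both discrepancies are bounded by a constant. The event $\Omega^c$ therefore contributes $O(h^{2\nu+1})$ to their expectations, which is negligible in every bound below.

We first prove Theorem 4.2. Taking expectations in
$$\langle\hat r,\hat J^{-1}\hat r\rangle\ge2\langle\hat r,g_M\rangle-\langle g_M,\hat Jg_M\rangle$$
gives $\mathbb E\hat\sigma^2\ge\sigma_M^2$. On $\Omega$,
$$|\hat\sigma^2-\sigma_M^2|\le2\epsilon|\hat r|_*^2+2|r|_*|\eta|_*+|\eta|_*^2 .$$
By (5), the right side has expectation at most $C\epsilon h^{2\nu}$.

Next, Lemma 3.1 gives $\mathbb ED_\circ\ge\sigma_M^2-\sigma_\circ^2$, and also $D_\circ\le4|\hat r|_*^2$ on $\Omega$. We have
$$\mathbb E|\hat r|_*^2=\sigma_M^2-\sigma_\circ^2+\mathbb E|\eta|_*^2,\qquad \min(\ell,h)^{2\nu}=h^{2\nu}\min(1,Mh)^\vartheta .$$
Part (b) of Theorem 4.1 now follows from Lemma 4.4 and (5). Part (a) follows from (b) and $\sigma_\circ\le Ch^\nu$.

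For (c), completing the square shows that
$$\sigma_{\mathcal B}^2-\sigma_M^2=\min_{g\in\mathcal G}\big\{\langle g-g_\infty,J(g-g_\infty)\rangle+\langle g,Qg\rangle/M\big\}, \tag{6}$$
with the minimum at $g_M$. The supremum in $D_{\mathcal B}$ equals $|A^{1/2}(\hat Z\hat g-Zg_\infty)|^2$, and
$$\hat Z\hat g-Zg_\infty=\hat Z(\hat g-g_M)+Ng_M+Z(g_M-g_\infty).$$
Since $\hat J(\hat g-g_M)=\eta+(J_M-\hat J)g_M$, on $\Omega$ we have
$$|A^{1/2}\hat Z(\hat g-g_M)|^2\le2(|\eta|_*+\epsilon|r|_*)^2 .$$
On the same event, (6) gives
$$|A^{1/2}Ng_M|^2+|A^{1/2}Z(g_M-g_\infty)|^2\le\sigma_{\mathcal B}^2-\sigma_M^2+\epsilon|r|_*^2 .$$
Combining these bounds with (5) and Theorem 4.2 yields
$$\sigma_{\mathcal B}^2-\sigma_M^2-C\epsilon h^{2\nu}\le\mathbb ED_{\mathcal B}\le4(\sigma_{\mathcal B}^2-\sigma_M^2)+C\epsilon h^{2\nu}.$$
Lemma 4.4 then proves (c), with $\delta=\min\{s/\beta,\vartheta/(3d)\}$. ∎

### 4.3. The Single-Path Implementation

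Section 4.2 of [5] raises two concerns about the plug-in procedure. Each prediction point needs new paths, and nothing ensures that the boundary condition holds. Parts (b) and (c) below address these concerns.

**Corollary 4.6 (One Path per Design Point).** *Let $M=1$.*

*(a) If $f$ is drawn from the BdryMatérn GP independently of the paths, the plug-in predictor has mean squared error at most $Cn^{-2\nu/d}$ at every $x$.*

*(b) The upper bounds in Theorem 4.1(a) and (b) remain true when $\hat\lambda_0$ is replaced by $k_x$. Thus no path is needed at the prediction point.*

*(c) On $\Omega$, the predictor in (b) satisfies $\sup_\Gamma|\hat f|\le Ch^{\nu+\vartheta/2}\|f\|$ for all $f\in\mathcal H_\circ$.*

*Proof.* (a) Given the paths, the mean squared error is the largest squared prediction error over the functions $Tu$ with $\|u\|\le1$. These extend to functions of bounded norm in $\mathcal H_\circ$ (Appendix A). Now apply (3) and Theorem 4.1(a).

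(b) The replacement adds $\theta_{01}k_{W_{01}}$ to $\hat r$. By (4), this vector has $|\cdot|_*$-norm at most $C\ell^\nu$, and $\ell\le h$. The proof above therefore still applies.

(c) Here $\hat f$ is the orthogonal projection of $f$ onto the span of $\hat\lambda_1,\dots,\hat\lambda_n$. Write $f-\hat f=u+g$ with $u\in\mathcal H_\circ$ and $g\in\mathcal G$. Then $u(x_i)=-(\hat Zg)_i$, so
$$\|f\|^2\ge\|u\|^2+\|g\|^2\ge\langle g,\hat Jg\rangle\ge\tfrac12\langle g,J_Mg\rangle .$$
Since $\hat f=-g$ on $\Gamma$, the claim follows from (4). ∎

## 5. Conclusion

Accurate estimation of the BdryMatérn kernel is unnecessary for rate-optimal prediction. In the plug-in procedure, the number of paths determines which model is fitted. A single path per point yields the Matérn GP conditioned on its boundary, using only an $n\times n$ matrix. The BdryMatérn posterior emerges once the number of paths per point grows faster than $n^{1/d}$.

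Our analysis assumes Dirichlet conditions, fixed kernel parameters and exact simulation of exits. The sharp threshold is proved only for smooth boundaries, and we have not determined the best exponent in Theorem 4.1(c). Two natural next steps are the effect of corners and the threshold for Robin conditions, where a path visits the boundary many times.

## Appendix A. Proof of Lemma 4.3

We use standard trace and regularity theory on smooth domains [10]. The trace is an isomorphism from $\mathcal G$ onto $H^\beta(\Gamma)$. For $t\ge1$, the operator $T$ maps $H^t(\mathbb R^d)$ boundedly onto
$$V^t=H^t(\mathcal X)\cap H_0^1(\mathcal X).$$
Stein's extension operator $\mathcal E$ is bounded in every Sobolev norm of nonnegative order, and it is a right inverse of $T$ on $V^t$. In particular, $\mathcal ET:\mathcal H\to\mathcal H_\circ$ is bounded.

**Bounds on $\sigma_\circ$, $A$ and $a$.** Inequality (2) gives $\sigma_\circ\le Ch^\nu$. Deleting one design point leaves a fill distance of at most $4h$. Since $1/A_{ii}$ is the leave-one-out variance at $x_i$, (2) also gives $A_{ii}\ge ch^{-2\nu}$.

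Fix a smooth function $\varphi$ supported in the ball of radius $1/2$, with $\varphi(0)=1$. For $y\in\mathbb R^n$, put
$$u_y=\sum_iy_i\,\varphi\big((\cdot-x_i)/(\gamma h)\big)\in\mathcal H_\circ .$$
The supports do not overlap, so $\|u_y\|_{H^t}\le C_th^{d/2-t}|y|$ for integer $t\ge0$. Interpolation gives $\|u_y\|\le Ch^{-\nu}|y|$.

Let $v_y$ be the minimum-norm interpolant of $y$ in $\mathcal H_\circ$. Then $y^TAy=\|v_y\|^2\le\|u_y\|^2$, which bounds $\|A\|$. Applying (2) to $v_y-u_y$ gives $|v_y|+h|\nabla v_y|\le C|y|$ on $\mathcal X$. Since $v_y=0$ on $\Gamma$ and $v_y(x)=a^Ty$, the bound on $|a|$ follows.

**Bounds on $J$ and $r$.** The function $\mathcal ETg\in\mathcal H_\circ$ interpolates $Zg$, so $(Zg)^TAZg\le C\|g\|^2$. Its kriging error under $k_\circ$ is
$$\langle r,g\rangle=Tg(x)-a^TZg, \tag{7}$$
so $|\langle r,g\rangle|\le C\sigma_\circ\|g\|$.

**Upper bound on $Q$.** The exit density satisfies the standard Poisson kernel bound $P(y,w)\le C|y-w|^{1-d}$. Let $0\le b_i\le C$ and $\rho>0$. For the design points within $\rho$ of $w$, compare the sum below with an integral over the disjoint balls $B(x_i,\gamma h/2)$. This gives
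$$\sum_ib_iP(x_i,w)\le C\Big(h^{-d}\rho+\rho^{1-d}\sum_ib_i\Big),\qquad w\in\Gamma. \tag{8}$$
Taking $b_i=\rho=1$ yields $\langle g,Qg\rangle\le Ch^{-2\alpha}\|g\|_{L^2(\Gamma)}^2$.

**Lower bound on $Q$.** At least $ch^{-d}$ design points lie in a fixed closed ball inside $\mathcal X$. Start a path at one of them, and stop it first on a sphere of fixed small radius about the starting point. By rotational invariance, the stopping time is independent of the stopping location.

The strong Markov property then gives $\theta g(W)=\theta'F$, where $\theta'$ is independent of $F$ and has a fixed nondegenerate law. Since $(\mathbb E\theta')^2=(1-c)\mathbb E\theta'^2$,
$$\operatorname{Var}_{x_i}[\theta g(W)]\ge c\,\mathbb E_{x_i}[\theta^2g(W)^2]\ge c'\|g\|^2_{L^2(\Gamma)} .$$
The last step uses the continuity and strict positivity of the Poisson kernel of $2\kappa^2-\Delta$. Summing over these design points, and using $Mh^{2\alpha}=\ell^{2\beta}$, completes the first claim in (4).

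For the second claim, suppose that $\langle g,J_Mg\rangle\le1$. Then $\|g\|_{H^\beta(\Gamma)}\le C$ and $\|g\|_{L^2(\Gamma)}\le C\ell^\beta$. The Gagliardo–Nirenberg inequality on $\Gamma$ gives
$$\sup_\Gamma|g|\le C\|g\|_{L^2(\Gamma)}^{\vartheta}\|g\|_{H^\beta(\Gamma)}^{1-\vartheta}\le C\ell^\nu .\qquad∎$$

## Appendix B. Proof of Lemma 4.4

Let $\psi_j$ be an orthonormal basis of eigenfunctions of $1-\Delta_\Gamma$, with eigenvalues $\mu_j^2$. By Weyl's law, the number of $\mu_j\le\Lambda$ is asymptotic to a positive multiple of $\Lambda^{d-1}$.

Let $e_j\in\mathcal G$ have trace $\mu_j^{-\beta}\psi_j$, and call $\mu_j$ its frequency. For $g=\sum_j t_je_j$, the trace theorem and (4) give
$$\|g\|^2\asymp\sum_jt_j^2,\qquad \langle g,Qg\rangle/M\asymp\sum_j(\ell\mu_j)^{-2\beta}t_j^2. \tag{9}$$

**Lemma B.1 (High-Frequency Boundary Values).** *Let $\Lambda\ge1/h$, and let $\mathcal G_\Lambda$ be the closed span of the $e_j$ with $\mu_j\ge\Lambda$.*

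*(i) For $g\in\mathcal G_\Lambda$,*
$$\sup_{\mathcal X}|Tg|+\Lambda^{-2}\sup_{\mathcal X}|\nabla^2Tg|+|Zg|\le C\Lambda^{-\nu}\|g\| .$$
*(ii) There are $w\in\Gamma$ and a unit vector $g\in\mathcal G_\Lambda$ with $|\partial_{\mathbf n}Tg(w)|\ge c\Lambda^{1-\nu}$, where $\mathbf n$ is the inward normal.*

*Proof.* We use two facts from [16, Chapter 7, Section 11].

- If $\mathcal P$ is a classical pseudodifferential operator of order $m<-1$ on $\mathbb R^d$, then $\phi\mapsto\mathcal P(\phi\,dS)|_\Gamma$ is one of order $m+1$ on $\Gamma$. Its principal symbol is $(2\pi)^{-1}$ times the integral of that of $\mathcal P$ over the normal frequency.
- The Dirichlet-to-Neumann map of $\kappa^2-\Delta$ is an elliptic pseudodifferential operator of order one.

Convolution with $k_\nu$ has symbol proportional to $(\kappa^2+|\xi|^2)^{-\alpha}$. Hence $S\phi=\{k_\nu*(\phi\,dS)\}|_\Gamma$ is elliptic of order $1-2\alpha$. It is self-adjoint and positive definite, so it has an inverse of order $2\alpha-1$.

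Every $g\in\mathcal G$ equals $k_\nu*(\phi\,dS)$ with $\phi=S^{-1}(g|_\Gamma)$, because both functions lie in $\mathcal G$ and have the same trace. Therefore
$$\|g\|_{L^2(\mathbb R^d)}\le C\|\phi\|_{H^{1/2-2\alpha}(\Gamma)}\le C\|g\|_{H^{-1/2}(\Gamma)} .$$
The solution of the Dirichlet problem with data $g|_\Gamma$ obeys the same bound in $L^2(\mathcal X)$ [10].

(i) For $g\in\mathcal G_\Lambda$, the function $v=\mathcal ETg$ thus satisfies $\|v\|_{L^2}\le C\Lambda^{-\alpha}\|g\|$ and $\|v\|_{H^\alpha}\le C\|g\|$. Rescaling gives
$$\|v(\cdot/\Lambda)\|_{H^\alpha}\le C\Lambda^{-\nu}\|g\| .$$
Since $\nu>2$, Sobolev embedding bounds the two suprema. To bound $|Zg|$, apply the embedding $H^{\lfloor\alpha\rfloor}\subset L^\infty$ on the disjoint balls $B(\Lambda x_i,\gamma/2)$ and sum the squares.

(ii) The operator $\phi\mapsto\partial_{\mathbf n}\{k_\nu*(\phi\,dS)\}|_\Gamma$ has leading symbol proportional to
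$$\int_{\mathbb R}t\,(|\xi'|^2+t^2)^{-\alpha}\,dt=0,$$
where $\xi'$ is the tangential frequency. Its order is therefore at most $1-2\alpha$, and so $g|_\Gamma\mapsto\partial_{\mathbf n}g$ has order at most zero. The map $g|_\Gamma\mapsto\partial_{\mathbf n}Tg$ differs from this by the Dirichlet-to-Neumann map, so it is elliptic of order one.

It follows that $\|\partial_{\mathbf n}Te_j\|_{L^2(\Gamma)}\ge c\mu_j^{1-\beta}$ for large $j$. By Weyl's law and averaging over $\Gamma$, some $w\in\Gamma$ satisfies
$$\sum_{\Lambda\le\mu_j\le2\Lambda}|\partial_{\mathbf n}Te_j(w)|^2\ge c\Lambda^{d+1-2\beta}=c\Lambda^{2-2\nu}.$$
Take the coefficients of $g$ in this band proportional to $\partial_{\mathbf n}Te_j(w)$, and the others zero. ∎

We now prove the four bounds in Lemma 4.4.

**Upper bound on $\sigma_M^2-\sigma_\circ^2$.** For every $\Lambda\ge1$,
$$\sum_{\mu_j\ge\Lambda}\langle r,e_j\rangle^2\le C\Lambda^{-2\nu}. \tag{10}$$
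For $\Lambda\le1/h$ this follows from $\|r\|\le Ch^\nu$. For larger $\Lambda$ it follows from (7), $|a|\le C$ and Lemma B.1(i). Summing over dyadic bands with (9), and using $\beta>\nu$, we get
$$\langle r,J_M^{-1}r\rangle\le C\sum_{\Lambda=1,2,4,\dots}\min\{1,(\ell\Lambda)^{2\beta}\}\,\Lambda^{-2\nu}\le C\ell^{2\nu}.$$
The same quantity is also at most $\|r\|^2\le Ch^{2\nu}$.

**Lower bound on $\sigma_M^2-\sigma_\circ^2$.** Take $\Lambda=K/\min(\ell,h)$ with $K\ge1$, and let $w,g$ be as in Lemma B.1(ii). Put $x=w+t\mathbf n/\Lambda$ with $0<t\le1$. Since $Tg(w)=0$, Taylor's theorem, (7) and the bound on $|a|$ give
$$|\langle r,g\rangle|\ge(ct-Ct^2-Ct/K)\,\Lambda^{-\nu}.$$
Fix $t$ small and $K$ large. By (9), $\langle g,J_Mg\rangle\le C$, so
$$\langle r,J_M^{-1}r\rangle\ge\frac{\langle r,g\rangle^2}{\langle g,J_Mg\rangle}\ge c\min(\ell,h)^{2\nu}.$$
The same argument, with $J$ in place of $J_M$ and $\Lambda=K/h$, gives a point $x$ at which
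$$\langle r,g_\infty\rangle\ge ch^{2\nu},\qquad g_\infty=J^{-1}r. \tag{11}$$

**Lower bound on $\sigma_{\mathcal B}^2-\sigma_M^2$.** Write $g_\infty=\sum_j t_je_j$. The algebraic identity (6), together with (9) and coordinatewise minimization, gives
$$\sigma_{\mathcal B}^2-\sigma_M^2\asymp\sum_jt_j^2\min\{1,(\ell\mu_j)^{-2\beta}\}. \tag{12}$$
Take $x$ as in (11). We have $\|g_\infty\|\le\|r\|\le Ch^\nu$. By (10), the frequencies above $K'/h$ therefore contribute at most $C(K')^{-\nu}h^{2\nu}$ to $\langle r,g_\infty\rangle$. For a large constant $K'$, Cauchy–Schwarz on the remaining frequencies gives
$$\sum_{\mu_j\le K'/h}t_j^2\ge ch^{2\nu}.$$
Insert this in (12) and use $(\ell/h)^{2\beta}=Mh$.

**Upper bound on $\sigma_{\mathcal B}^2-\sigma_M^2$.** We use Šneĭberg's theorem [15]: an operator that is bounded between two complex interpolation scales, and invertible at an interior parameter, is invertible at all nearby parameters. The spaces $V^t$, $t\ge1$, form such a scale because they are retracts of $H^t(\mathbb R^d)$. So do their duals.

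Let $T'$ be the transpose of $T$, and define $R\pi=k_\nu*T'\pi$, so that $R\delta_y=\lambda_y$. For $|s|\le1$, the maps
$$R:(V^{\alpha+s})'\to H^{\alpha-s}(\mathbb R^d),\qquad TR:(V^{\alpha+s})'\to V^{\alpha-s}$$
are bounded. Since $T$ is onto, $\pi(TR\pi)=\|R\pi\|^2\asymp\|\pi\|^2_{(V^\alpha)'}$. Thus $TR$ is invertible at $s=0$, and hence at some $s\in(0,1)$ that does not depend on the design.

Let $\pi$ be the error functional of BdryMatérn kriging at $x$, which is a finite combination of point evaluations. Put $u=R\pi$. Then $\|u\|=\sigma_{\mathcal B}\le Ch^\nu$, and the normal equations give $Tu(x_i)=0$ for $1\le i\le n$. By Lemma 3.1, the $\mathcal G$-component of $u$ is $r-Z^*AZJ^{-1}r=g_\infty$, so $u=g_\infty$ on $\Gamma$. Hence
$$\|g_\infty\|_{H^{\beta-s}(\Gamma)}\le C\|u\|_{H^{\alpha-s}}\le C\|\pi\|_{(V^{\alpha+s})'}\le C\|Tu\|_{H^{\alpha-s}(\mathcal X)}\le Ch^{\nu+s}.$$
The last step interpolates between the $L^2$ bound (2) for $\mathcal ETu$ and its $H^\alpha$ bound.

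By (12),
$$\sigma_{\mathcal B}^2-\sigma_M^2\le C\ell^{-2s}\sum_jt_j^2\mu_j^{-2s}\le Ch^{2\nu}(h/\ell)^{2s}=Ch^{2\nu}(Mh)^{-s/\beta}.$$
The difference is also at most $\sigma_{\mathcal B}^2\le Ch^{2\nu}$, which completes the proof. ∎

## Appendix C. Proof of Lemma 4.5

Put
$$\bar A=h^{2\nu}A,\qquad \Xi=h^{-\nu}NJ_M^{-1/2},\qquad Y=h^\nu AZJ_M^{-1/2}.$$
Let $\xi_i$ and $y_i$ be the rows of $\Xi$ and $Y$. The $\xi_i$ are independent, centered and bounded, while $Y$ is deterministic. We have
$$J_M^{-1/2}\hat JJ_M^{-1/2}-I=(\Xi^*\bar A\Xi-\mathbb E\,\Xi^*\bar A\Xi)+\Xi^*Y+Y^*\Xi .$$

Fix $p\ge1$ and let $L=\log(2n)$. Write $\|\cdot\|_p$ for the $L^p(\mathbb P)$ norm of the operator norm. Constants may now depend on $p$. By Markov's inequality with $p$ large, it suffices to prove
$$\|\Xi^*\bar A\Xi-\mathbb E\,\Xi^*\bar A\Xi\|_p+\|\Xi^*Y\|_p\le CL\,h^{\vartheta/(2d)}. \tag{13}$$
Lemma 4.3 gives $\|\bar A\|+\|Y\|\le C$. It also gives $\|\mathbb E\,\Xi^*\Xi\|\le C$, because $\bar A_{ii}\ge c$ and $Q/M\preceq J_M$.

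**Two inequalities.** For deterministic $t\in\mathbb R^n$, the vector $\sum_it_i\xi_i$ is a sum of $nM$ independent centered terms. By (4), the terms with index $i$ have norm at most $C|t_i|(\ell/h)^\nu/M$. The squares of these bounds sum to at most
$$C|t|^2(Mh)^\vartheta/M\le C|t|^2h^\vartheta .$$
Hoeffding's inequality in Hilbert space [13, Theorem 3.5] therefore gives
$$\mathbb P\Big\{\Big\|\sum_it_i\xi_i\Big\|>z|t|h^{\vartheta/2}\Big\}\le2e^{-cz^2}. \tag{14}$$
In particular, the maximum of $n$ such norms, each with $|t|\le C$, has $L^{2p}$ norm at most $C\sqrt L\,h^{\vartheta/2}$.

Next, for fixed vectors $u_i,v_i$ and independent random signs, [17, Theorem 1.5] gives
$$\Big\|\sum_i\pm u_i\otimes v_i\Big\|_p\le C\sqrt L\,\Big(\Big\|\sum_i\|v_i\|^2u_i\otimes u_i\Big\|+\Big\|\sum_i\|u_i\|^2v_i\otimes v_i\Big\|\Big)^{1/2}. \tag{15}$$
That theorem applies because the vectors span a space of dimension at most $2n$.

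**Diagonal terms.** We follow Rudelson's symmetrization argument [14]. For deterministic $0\le b_i\le C$, put $S_b=\sum_ib_i\,\xi_i\otimes\xi_i$. Symmetrization, (15), Cauchy–Schwarz and (14) give
$$\|S_b-\mathbb ES_b\|_p\le CLh^{\vartheta/2}\|\Xi\|_{2p}.$$
With all $b_i=1$ this implies $\|\Xi\|_{2p}^2\le C+CLh^{\vartheta/2}\|\Xi\|_{2p}$. Hence
$$\|\Xi\|_{2p}\le C,\qquad \|S_b-\mathbb ES_b\|_p\le CLh^{\vartheta/2}. \tag{16}$$
Taking $b_i=\bar A_{ii}$ controls the centered diagonal part of $\Xi^*\bar A\Xi$.

**Off-diagonal terms.** By decoupling [4, Theorem 3.1.1],
$$\Big\|\sum_{i\ne j}\bar A_{ij}\,\xi_i\otimes\xi_j\Big\|_p\le C\Big\|\sum_i\xi_i\otimes v_i\Big\|_p,\qquad v_i=\sum_{j\ne i}\bar A_{ij}\xi_j',$$
where $\Xi'$ is an independent copy of $\Xi$. The operator with rows $v_i$ has norm at most $2\|\bar A\|\|\Xi'\|$. The rows of $\bar A$ have bounded Euclidean norm, so (14) applies to each $v_i$.

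Symmetrize conditionally on $\Xi'$ and apply (15). By (14) and (16), the right side is at most
$$C\sqrt L\,\Big\|\max_i\|v_i\|\cdot\|\Xi\|+\max_i\|\xi_i\|\cdot\|\Xi'\|\Big\|_p\le CLh^{\vartheta/2}.$$

**Cross term.** Now take $b_i=\|y_i\|^2\le C$. The operator $h^\nu AZ$ has rank at most $n$ and norm at most $C$. By Lemma B.1(i), its norm is at most $C(h\Lambda)^{-\nu}$ on $\mathcal G_\Lambda$, which has codimension at most $C\Lambda^{d-1}$. Choosing $h\Lambda=h^{-1/(2\beta)}$ gives
$$\sum_ib_i=\|Y\|_{\rm HS}^2\le\|h^\nu AZ\|_{\rm HS}^2\le C\{\Lambda^{d-1}+n(h\Lambda)^{-2\nu}\}\le Ch^{\vartheta-d}.$$
Apply (8) with $\rho=h^{\vartheta/d}$, and then (4). For every $g\in\mathcal G$,
$$h^{-2\nu}\sum_ib_i\,\mathbb E\langle\varepsilon_i,g\rangle^2\le\frac{Ch^{\vartheta/d}}{Mh^{2\alpha}}\|g\|_{L^2(\Gamma)}^2\le Ch^{\vartheta/d}\langle g,J_Mg\rangle .$$
Thus $\|\mathbb ES_b\|\le Ch^{\vartheta/d}$. Since $d\ge2$, (16) gives $\|S_b\|_p\le CLh^{\vartheta/d}$.

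Finally, symmetrize $\Xi^*Y=\sum_i\xi_i\otimes y_i$ and apply (15):
$$\|\Xi^*Y\|_p\le C\sqrt L\,\Big\|\,\|S_b\|^{1/2}+\|Y\|\max_i\|\xi_i\|\Big\|_p\le CLh^{\vartheta/(2d)} .$$
This proves (13), and with it the lemma. ∎
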